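# A Short Proof of the Square Loss Bound for Online Generalized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhdanov and Vovk proved a log-determinant regret bound for online regression against generalized linear models under the square loss. We give a short, self-contained proof of their theorem, with the same constants and for the same strategy. After a change of variable, the exponentiated square loss is a concave function divided by a convex function that does not depend on the outcome. Two applications of Jensen's inequality then replace the theory of mixability and substitution functions, and a reflection about the comparator replaces the Hessian analysis. The proof also covers some non-differentiable activation functions.

**Keywords:** online prediction, square loss, generalized linear models, Jensen's inequality.

## 1 Introduction

Generalized linear models are a natural benchmark for predicting labels in a bounded interval, but their square loss need not be convex in the parameter. Zhdanov and Vovk [13] showed that an online learner can nevertheless compete with all of them at a cost logarithmic in the number of steps. This paper gives a simpler proof of that result.

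The proof in [13] has two halves. The first is quoted from the theory of the Aggregating Algorithm [9,10] and rests on the mixability of the square loss with the optimal learning rate. Mixability is usually established in stages. One treats two outcomes through the convexity of a plane region, extends to an interval of outcomes [4], deals with experts that predict outside the interval, and justifies a substitution function. Section 3.1 of [12] sets out these stages for the Brier game. The second half locates a minimizer of the regularized loss, applies the multivariate Taylor formula there, factors and bounds the Hessian, and evaluates a Gaussian integral.

We know of no different published proof of the theorem, but alternatives to each half are available. For the first, defensive forecasting [11] treats binary outcomes by combining Hoeffding's lemma [5] with a separate existence argument for the prediction. For the second, Kakade and Ng [6], working with the logarithmic loss, use a variational inequality and the relative entropy between Gaussian distributions. Recent treatments of the logarithmic loss include [2,3].

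Our proof needs none of these tools. Its main step is the factorization (7) below. This yields an explicit prediction and proves its guarantee in two lines, simultaneously for all outcomes in the interval and all real predictions of the experts. The only calculation is one second derivative. For the second half, we average the weights of two experts placed symmetrically about the comparator.

Several ingredients are borrowed. Exponential weights with a Gaussian prior are due to Vovk [10], and the one-step inequality that we prove is the known mixability inequality. The use of convexity in the outcome goes back to [4]. Reparametrizing a mixable loss to make it exp-concave is studied in [7]; we instead change the measure as well as the variable. Treating the unseen label as zero is familiar from the Vovk–Azoury–Warmuth forecaster [1,10]. Centering at an arbitrary comparator appears in [6], and reflection is a standard way to bound shifted Gaussian integrals from below (see [8]). What we have not seen elsewhere is the derivation of mixability from (7).

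Section 2 states the theorem and Section 3 gives examples. Section 4 defines the strategy, and Section 5 proves the bound.

## 2 Prediction Protocol and Loss Bound

Fix $Y_1<Y_2$ and write $D:=Y_2-Y_1$. Learner and Reality play the following game.

**Protocol 1.** At each step $t=1,2,\dots$:

1. Reality reveals an input $x_t\in\mathbb R^n$.
2. Learner chooses a prediction $\gamma_t\in\mathbb R$.
3. Reality reveals an outcome $y_t\in[Y_1,Y_2]$.

Given a continuous activation function $\sigma:\mathbb R\to\mathbb R$, expert $\theta\in\mathbb R^n$ predicts

$$\xi_t^\theta:=Y_1+D\,\sigma(\theta^\top x_t).\tag{1}$$

The cumulative losses of Learner and of expert $\theta$ are $L_T:=\sum_{t=1}^T(\gamma_t-y_t)^2$ and $L_T^\theta:=\sum_{t=1}^T(\xi_t^\theta-y_t)^2$.

The hypothesis of [13] is that $\sigma$ is twice differentiable and

$$b:=\sup_{u\in[0,1],\,z\in\mathbb R}\bigl|\sigma'(z)^2+(\sigma(z)-u)\sigma''(z)\bigr|<\infty.\tag{2}$$

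We use only the following consequence:

$$z\mapsto(\sigma(z)-u)^2-bz^2\quad\text{is concave for every }u\in[0,1].\tag{3}$$

It follows from (2) because the second derivative of this function is $2\bigl(\sigma'^2+(\sigma-u)\sigma''-b\bigr)\le0$.

**Theorem 1.** *Let $a>0$. Let $b$ be given by (2) or, more generally, be any nonnegative number satisfying (3). Learner has a strategy that guarantees, for all moves of Reality, all $T\ge1$ and all $\theta\in\mathbb R^n$,*

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac{D^2}{4}\ln\det\left(I+\frac{bD^2}{a}\sum_{t=1}^Tx_tx_t^\top\right).\tag{4}$$

*When $\|x_t\|_\infty\le X$ for all $t$, the same strategy guarantees*

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac{nD^2}{4}\ln\left(1+\frac{bD^2X^2T}{a}\right).\tag{5}$$

With $b$ given by (2), this is Theorem 1 of [13].

## 3 Examples of the Models

### 3.1 Smooth Activation Functions

The linear experts $\xi_t^\theta=\theta^\top x_t$ correspond to $\sigma(z)=(z-Y_1)/D$. Here $b=1/D^2$, and (4) becomes the bound of [10]. The logistic, probit and complementary log-log models also satisfy (2). Values of $b$ for them are given in Section 3 of [13].

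### 3.2 Clipped Linear Regression

Condition (3) allows some activation functions with corners, for which the Hessian used in [13] need not exist.

**Corollary 1.** *For the experts $\xi_t^\theta=\min\{\max\{\theta^\top x_t,Y_1\},Y_2\}$, Learner can guarantee (4) and (5) with $b=1/D^2$.*

*Proof.* Put $r=(z-Y_1)/D$, so that $\sigma(z)=\min\{\max\{r,0\},1\}$. As a function of $r$, the expression $(\sigma(z)-u)^2-r^2$ is continuous. Its derivative is $-2u$ on $(0,1)$ and $-2r$ outside $[0,1]$. For $u\in[0,1]$ this derivative is nonincreasing, so the function is concave. Since $r^2-z^2/D^2$ is affine in $z$, condition (3) holds with $b=1/D^2$. ∎

## 4 Derivation of the Prediction Strategy

It suffices to treat $[Y_1,Y_2]=[0,1]$. Indeed, apply the map $y\mapsto(y-Y_1)/D$ to all outcomes and predictions, and replace $a$ by $a/D^2$. This leaves $\sigma$ and $b$ unchanged and divides both sides of (4) and (5) by $D^2$. From now on, $D=1$ and $\xi_t^\theta=\sigma(\theta^\top x_t)$.

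With $L_0^\theta:=0$, define the weights and their total by

$$w_t(\theta):=e^{-2(L_t^\theta+a\|\theta\|^2)},\qquad W_t:=\int_{\mathbb R^n}w_t(\theta)\,d\theta.\tag{6}$$

Then $0<W_t\le W_0<\infty$. When an expert predicts $\xi$ and the outcome is $y$, its weight is multiplied by

$$e^{-2(\xi-y)^2}=e^{-2y^2}\,\frac{v^y}{\varphi(v)},\qquad\text{where } v:=e^{4\xi},\quad\varphi(v):=e^{(\ln v)^2/8}=e^{2\xi^2}.\tag{7}$$

The numerator $v^y$ is concave on $(0,\infty)$ because $y\in[0,1]$. The denominator is convex on $(0,\infty)$ because

$$\varphi'(v)=\frac{\ln v}{4v}\,\varphi(v),\qquad\varphi''(v)=\left(\frac{\ln v-2}{4v}\right)^2\varphi(v)\ge0.$$

We therefore absorb the denominator into the weights and average $v$.

**Algorithm 1.** At step $t$, after reading $x_t$, put $V(\theta):=e^{4\xi_t^\theta}$. Let $\mathbb E$ denote expectation under the probability density

$$\frac{w_{t-1}(\theta)}{C\,\varphi(V(\theta))},$$

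where $C$ is the normalizing constant. Predict

$$\gamma_t:=\tfrac14\ln\mathbb E V.\tag{8}$$

Both $C$ and $\mathbb EV$ are positive and finite, since (7) gives $1/\varphi(v)\le1$ and $v/\varphi(v)\le e^2$.

*Remark.* Written out, (8) is

$$\gamma_t=\frac12+\frac14\ln\frac{\int e^{-2(\xi_t^\theta-1)^2}w_{t-1}(\theta)\,d\theta}{\int e^{-2(\xi_t^\theta)^2}w_{t-1}(\theta)\,d\theta},$$

which is formula (13) of [13] for the unit interval. So Algorithm 1 is the strategy of Zhdanov and Vovk with exact integration. The proof does not use this fact.

## 5 Proof of Theorem 1

Put $M:=I+\frac ba\sum_{t=1}^Tx_tx_t^\top$, a positive definite matrix. We show that, for every $\theta$,

$$\frac{w_T(\theta)}{\sqrt{\det M}}\ \le\ \frac{W_T}{W_0}\ \le\ e^{-2L_T}.\tag{9}$$

*The right inequality.* Consider step $t$, in the notation of Algorithm 1. Jensen's inequality, applied to the denominator and to the numerator in (7), gives

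$$\begin{aligned}
W_{t-1}&=C\,\mathbb E\varphi(V)\ \ge\ C\,\varphi(\mathbb EV)=C\,e^{2\gamma_t^2},\\
W_t&=C\,e^{-2y_t^2}\,\mathbb E\bigl[V^{y_t}\bigr]\ \le\ C\,e^{-2y_t^2}(\mathbb EV)^{y_t}=C\,e^{4\gamma_ty_t-2y_t^2}.
\end{aligned}$$

Hence $W_t/W_{t-1}\le e^{-2(\gamma_t-y_t)^2}$. Multiplying over $t=1,\dots,T$ gives $W_T/W_0\le e^{-2L_T}$.

*The left inequality.* By (3), for all $z,s\in\mathbb R$ and $u\in[0,1]$,

$$(\sigma(z+s)-u)^2+(\sigma(z-s)-u)^2\le2(\sigma(z)-u)^2+2bs^2.$$

For $h\in\mathbb R^n$, take $z=\theta^\top x_t$, $s=h^\top x_t$, $u=y_t$ and sum over $t$. Add $a$ times the identity $\|\theta+h\|^2+\|\theta-h\|^2=2\|\theta\|^2+2\|h\|^2$. In terms of the weights (6), the result reads

$$\sqrt{w_T(\theta+h)\,w_T(\theta-h)}\ \ge\ w_T(\theta)\,e^{-2ah^\top Mh}=w_T(\theta)\,w_0(M^{1/2}h).$$

The arithmetic mean is at least the geometric mean, so

$$W_T=\int\frac{w_T(\theta+h)+w_T(\theta-h)}{2}\,dh\ \ge\ w_T(\theta)\int w_0(M^{1/2}h)\,dh=\frac{w_T(\theta)\,W_0}{\sqrt{\det M}},$$

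where the last step is a linear change of variable. This proves (9).

Applying $-\frac12\ln$ to the outer terms of (9) gives

$$L_T\le L_T^\theta+a\|\theta\|^2+\tfrac14\ln\det M,$$

which is (4). If $\|x_t\|_\infty\le X$, then $\|x_t\|^2\le nX^2$, and the inequality of the means for the eigenvalues of $M$ gives

$$\det M\le\left(\frac{\operatorname{tr}M}{n}\right)^n\le\left(1+\frac{bX^2T}{a}\right)^n.$$

This yields (5). ∎

## References

1. Azoury, K.S., Warmuth, M.K.: Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning 43, 211–246 (2001)
2. Clerico, E., Flynn, H., Kotłowski, W., Neu, G.: Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555 (2025)
3. Di Gennaro, F., Chakraborty, S., Zhivotovskiy, N.: Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920 (2026)
4. Haussler, D., Kivinen, J., Warmuth, M.K.: Sequential prediction of individual sequences under general loss functions. IEEE Transactions on Information Theory 44, 1906–1925 (1998)
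5. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)
6. Kakade, S.M., Ng, A.Y.: Online bounds for Bayesian algorithms. In: Advances in Neural Information Processing Systems 17 (2004)
7. Kamalaruban, P., Williamson, R.C., Zhang, X.: Exp-concavity of proper composite losses. In: Proceedings of the 28th Conference on Learning Theory (2015); arXiv:1805.07737
8. Li, W.V., Shao, Q.-M.: Gaussian processes: inequalities, small ball probabilities and applications. In: Handbook of Statistics, vol. 19, pp. 533–597. Elsevier (2001)
9. Vovk, V.: Aggregating strategies. In: Proceedings of the 3rd Annual Workshop on Computational Learning Theory, pp. 371–383 (1990)
10. Vovk, V.: Competitive on-line statistics. International Statistical Review 69, 213–248 (2001)
11. Vovk, V.: Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503 (2007)
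12. Zhdanov, F., Kalnishkan, Y.: Linear probability forecasting. arXiv:1001.0879 (2010)
13. Zhdanov, F., Vovk, V.: Competitive online generalized linear regression under square loss. In: ECML PKDD 2010, Part III. LNAI, vol. 6323, pp. 531–546. Springer (2010)
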